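\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
{\theoremstyle{definition}\newtheorem{Remark}[Theorem]{Remark}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\D}{\mathrm{d}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}

\title{A Smoothed Kantorovich Inequality\\ for the Conjugate Gradient Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conjugate gradient algorithm attains the rate $1/\sqrt\kappa$ only on average over many steps. A single step may remove as little as a fraction of order $1/\kappa$ of the error. We study single steps after an arbitrary $N\times N$ matrix $0\le A\le 1$ is perturbed by $\sigma^2H$, where $0<\sigma\le1$ and $H$ is a normalized Laguerre unitary matrix with $N+\alpha$ degrees of freedom, $(\log N)^7\le\alpha\le N$. For any fixed right-hand side, in exact arithmetic and with overwhelming probability, each of the first $N/2$ steps removes a fraction at least $c\sigma/\sqrt\kappa$ of the energy norm of the error. Here $\kappa$ is the condition number of the perturbed matrix. For fixed $\sigma$ and $\alpha=o(N)$ we find the asymptotically optimal constant for one step, and we determine the constant for $m$ consecutive steps to within a factor of two. In particular, the worst expected ratio of successive errors is $1-\big(8\sigma^2(4+\sigma^2)^{-2}+o(1)\big)\alpha/N$. This corrects an estimate of Menon and Trogdon (2016).
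\end{abstract}

\section{Introduction}

A bound on the running time of an iterative method says little about what happens at a given iteration. The conjugate gradient algorithm is a familiar example. Over a long run it improves on steepest descent by a factor $\sqrt\kappa$, yet its convergence curves may contain long plateaus, and the best guarantee for one step is the inequality of Kantorovich~\cite{Kantorovich} for steepest descent. In fact, the norms of the residuals and the decreasing energy norms of the errors can be prescribed at will~\cite{HS,Meurant}. Plateaus matter in practice because the standard error estimators mistake them for convergence~\cite{ST}.

This paper asks whether plateaus survive a random perturbation of the matrix. The question comes from the smoothed analysis of Menon and Trogdon~\cite{MT}. Besides two bounds on halting times, their main theorem asserts that each individual step is accelerated in expectation. That assertion is derived from a deterministic inequality which does not hold. We show that in the weighted norm its dependence on the dimension is nevertheless right, for a reason that cannot be seen in the eigenvalues, and we find the true constant. We also show that step-by-step acceleration holds matrix by matrix, in terms of the actual condition number. Below we recall the deterministic theory and the random model, and then state the results and discuss their accuracy.

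\subsection{Successive residuals of the conjugate gradient algorithm}

Let $M$ be an $N\times N$ Hermitian positive definite matrix with extreme eigenvalues $\lmin$, $\lmax$ and condition number $\kappa=\lmax/\lmin$. We write $\|\cdot\|$ for the $\ell^2$ norm and, as in~\cite{MT}, $\|r\|_{w^{-1}}^2=r^*M^{-1}r$. Started from $x_0=0$ and run in exact arithmetic, the algorithm chooses
\[
x_k\in\mathcal K_k(M,b)=\operatorname{span}\{b,Mb,\dots,M^{k-1}b\}
\]
so that the residual $r_k=r_k(M,b)=b-Mx_k$ has the least weighted norm. Equivalently, $r_k\perp\mathcal K_k(M,b)$. The weighted norm of $r_k$ is the energy norm of the error $x_k-M^{-1}b$. We measure the progress made in $m$ steps, starting at step $k$, by
\[
\Delta_{k,m}=1-\frac{\|r_{k+m}\|_{w^{-1}}^2}{\|r_k\|_{w^{-1}}^2}\in[0,1].
\]
If $T_m$ denotes the Chebyshev polynomial, then
\begin{equation}\label{e:det}
\Delta_{k,m}\ge 1-T_m\Big(\frac{\kappa+1}{\kappa-1}\Big)^{-2},\qquad\text{and in particular}\qquad \Delta_{k,1}\ge\frac{4\kappa}{(1+\kappa)^2}.
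\end{equation}
For $k=0$ this is classical and cannot be improved in terms of $\kappa$~\cite{Greenbaum}. The case $k>0$ follows by the restart described in Section~\ref{s:markov}. The second inequality is that of Kantorovich. For $m\ll\sqrt\kappa$ the bound is about $4m^2/\kappa$, so the accelerated rate $m/\sqrt\kappa$ is guaranteed only over windows whose length is of order $\sqrt\kappa$.

Two dimensions suffice to see the difficulty. For $M=\diag(1,\kappa)$ and $b=(1,1)^T$,
\begin{equation}\label{e:two}
r_1=\frac{\kappa-1}{\kappa+1}\,(1,-1)^T.
\end{equation}
For $b=(\sqrt\kappa,1)^T$, the first step multiplies the $\ell^2$ norm of the residual by $(\kappa-1)/(2\sqrt\kappa)$.

\subsection{The smoothed model and earlier work}

In smoothed analysis~\cite{SpielmanTeng} an adversary chooses the input, which is then perturbed at random. Let $X$ be an $N\times(N+\alpha)$ matrix of iid standard complex normal variables. We call $W=XX^*$ a matrix from the Laguerre unitary ensemble $\mathrm{LUE}(N,\alpha)$. The model of~\cite{MT} is
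\begin{equation}\label{e:model}
M=A+\sigma^2H,\qquad H=W/\nu,\qquad \nu=4N+2\alpha+2,
\end{equation}
where $A\ge0$ and $b\neq0$ are deterministic. Throughout we assume
\begin{equation}\label{e:alpha}
(\log N)^7\le\alpha\le N.
\end{equation}
For large $N$ this includes the scalings $\alpha\asymp N^\gamma$, $0<\gamma\le1/2$, of~\cite{MT}, and also $1/2<\gamma<1$.

Written in terms of $\alpha$, \cite[Theorem~1.1(3)]{MT} states that in both norms
\begin{equation}\label{e:MT}
\sup_{0\le A\le1}\mathbb E\Big[\frac{\|r_{k+1}\|^j}{\|r_k\|^j}\Big]\le\Big(1-\frac{\sigma}{2\sqrt{1+\sigma^2}}\,\frac\alpha N\,(1+o(1))\Big)^j .
\end{equation}
The proof uses \cite[Lemma~2.4(3)]{MT}, which bounds each ratio by $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and is contradicted by~\eqref{e:two}. The halting time estimates of~\cite{MT} do not use that bound. Since $\kappa$ can be of order $(N/\alpha)^2$, repairing the argument with~\eqref{e:det} gives only $1-c_\sigma(\alpha/N)^2$ in the weighted norm.

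Individual steps are well understood for purely random input. For $A=0$, Paquette and Trogdon~\cite{PT} give the exact law of the residuals in terms of independent chi variables, sharpening results of Deift and Trogdon~\cite{DT}. Ding and Trogdon~\cite{DingT} treat spiked sample covariance matrices. These papers do not take a supremum over additive deformations. Recent work on perturbed systems, such as that of Cortild and Cartis~\cite{CC} and of Derezi\'nski, Mahoney, Meyer and Musco~\cite{DMMM}, concerns the total number of iterations or matrix--vector products. For single steps in the model~\eqref{e:model} with general $A$, we know of no valid improvement on~\eqref{e:det}.

\subsection{The main results}

We use the notation
\[
v=\frac{\sigma^2}{\nu},\qquad s=\frac{\sigma^2}4,\qquad s_k=v(N-k),\qquad \delta=\alpha^{-1/6}.
\]
Thus $M=A+vW$, and $s_k\sim s(1-k/N)$ when $\alpha=o(N)$. The letters $c$, $C$ denote positive absolute constants unless stated otherwise. An event has \emph{overwhelming probability} if it fails with probability at most $N^Ce^{-c/\delta}$ for all $N\ge C$. By~\eqref{e:alpha}, this decays faster than any power of~$N$.

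\begin{Theorem}\label{t:every}
Assume \eqref{e:alpha}, and let $\sigma>0$, $A\ge0$ and $b\ne0$ be deterministic. Let $\lmin$, $\lmax$, $\kappa$ refer to the matrix \eqref{e:model} and put $\ell_k=\sqrt{\lmax/s_k}$. With overwhelming probability the following hold for all $0\le k<N$ and $m\ge1$.
\begin{enumerate}[$(1)$]\itemsep=0pt
\item \textbf{Progress in the weighted norm:}
\[
\Delta_{k,m}\ge(1-C\delta)\,\frac{m^2}{m^2+2(m+\ell_k)\sqrt\kappa}.
\]
\item \textbf{Growth in the $\ell^2$ norm:}
\[
\|r_{k+1}\|\le(1+C\delta)\big(1+\tfrac12\ell_k\big)\|r_k\|.
\]
\item \textbf{The error in terms of the residual:}
\[
\|r_k\|_{w^{-1}}^2\le\frac{2+C\delta}{\sqrt{s_k\lmin}}\,\|r_k\|^2 .
\]
\end{enumerate}
\end{Theorem}

If $\|A\|\le1$, $\sigma\le1$ and $k\le N/2$, then $\ell_k\le C/\sigma$ with overwhelming probability. Every such step therefore has $\Delta_{k,1}\ge c\sigma/\sqrt\kappa$, and $\Delta_{k,m}\ge c\min\{1,m/\sqrt\kappa\}$ as soon as $m\ge1/\sigma$. The window length $\sqrt\kappa$ in~\eqref{e:det} has been replaced by $1/\sigma$.

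The sharp constants are described by
\begin{gather*}
F_1^-=F_1^+=\frac{4s}{(1+s)^2},\\
F_m^-=\frac{y^2}{1+y},\qquad F_m^+=\min\{y,y^2\},\qquad y=2m\sqrt{s(1-s)},\qquad m\ge2 .
\end{gather*}
Note that $F_m^+\le2F_m^-$, and that $F_m^+/F_m^-\to1$ both as $y\to0$ and as $y\to\infty$.

\begin{Theorem}\label{t:worst}
Assume \eqref{e:alpha} and $\alpha=o(N)$. Fix $0<\sigma\le1$, $m\ge1$ and $j>0$. As $N\to\infty$,
\[
1-\frac j2\big(F_m^++o(1)\big)\frac\alpha N\le\sup\,\mathbb E\bigg[\frac{\|r_{k+m}\|^j_{w^{-1}}}{\|r_k\|^j_{w^{-1}}}\bigg]\le1-\frac j2\big(F_m^--o(1)\big)\frac\alpha N,
\]
where the supremum is over $0\le A\le1$, $b\ne0$ and $0\le k<N$. The left inequality holds already for $k=0$ and a matrix $A$ of rank $m$. In particular, for $m=1$ the supremum equals
\[
1-j\,\frac{8\sigma^2}{(4+\sigma^2)^2}\,\frac\alpha N\,(1+o(1)).
\]
\end{Theorem}

The same constants govern individual ill-conditioned problems.

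\begin{Theorem}\label{t:kant}
Assume \eqref{e:alpha} and $\alpha=o(N)$. Fix $0<\sigma\le1$, $m\ge1$ and $\epsilon>0$.
\begin{enumerate}[$(1)$]\itemsep=0pt
\item \textbf{Lower bound:} There is $\lambda_0>0$ such that, with probability $1-o(1)$ uniformly in $0\le A\le1$ and $b\neq0$, either $\lmin\ge\lambda_0$ or
\[
\Delta_{k,m}\ge(F_m^--\epsilon)\sqrt{(1-k/N)\,\lmin/s}\qquad\text{for all }k\le N/2.
\]
\item \textbf{Optimality:} If $(\alpha/N)^2\ll\lambda_N\ll1$, there are $0\le A_N\le1$ and $b_N$ for which, with probability $1-o(1)$,
\[
\lambda_N\le\lmin\le(1+\epsilon)\lambda_N\qquad\text{and}\qquad\Delta_{0,m}\le(F_m^++\epsilon)\sqrt{\lmin/s}.
\]
\end{enumerate}
\end{Theorem}

The case $m=1$, $k=o(N)$, $\lmin\to0$ is the inequality of the title. The Kantorovich bound $4\lmin/(1+\lmin)^2$ for a matrix of norm one is replaced by
\[
\Delta_{k,1}\ge(1-o(1))\,\frac{4\sqrt{s\lmin}}{(1+s)^2},
\]
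and the constant is best possible.

\subsection{The accuracy and scope of the estimates}

\begin{Remark}
For $\sigma\le1$ we have $16\sigma\sqrt{1+\sigma^2}<8(1+2\sigma^2)\le(4+\sigma^2)^2$. By Theorem~\ref{t:worst}, the order $\alpha/N$ in~\eqref{e:MT} is thus correct in the weighted norm, but the constant is too large. As $\sigma\to0$ the true constant is $\sigma^2/2$ to leading order. The value $\sigma/2$ per step is recovered over windows of length $m\gg1/\sigma$.
\end{Remark}

\begin{Remark}
In the $\ell^2$ norm there need not be any contraction. Let $\sigma<1$, $\alpha=o(N)$ and $b=e_1$, and let $A$ be a rank-one projection with $A_{11}=s$. Formula~\eqref{e:ratio} below gives $\|r_1\|/\|r_0\|\to1/\sigma$ in probability. The bound in Theorem~\ref{t:every}(2) exceeds this value by at most $2+o(1)$.
\end{Remark}

\begin{Remark}
The difference $\|r_k\|^2_{w^{-1}}-\|r_{k+m}\|^2_{w^{-1}}$ can be computed during the iteration. It is the Hestenes--Stiefel estimate of the squared error with delay $m$~\cite{HS,ST}, and it is too small by exactly the factor $\Delta_{k,m}$. The theorems therefore quantify the reliability of this estimate.
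\end{Remark}

\begin{Remark}
It is essential that $b$ does not depend on $H$. Otherwise one could realize~\eqref{e:two} in the span of the extreme eigenvectors of $M$. For the same reason, no information about the eigenvalues of $M$ alone can yield these results. We do not treat non-Gaussian perturbations or rounding errors, and we do not determine the exact constant for $m\ge2$.
\end{Remark}

\section{Restarting the algorithm}

\subsection{Outline of the proof}

The residual $r_k$ depends on $H$ in a complicated way. The first step is to remove this dependence. After $k$ iterations the algorithm behaves as if it had just been started on a problem $(A_k+vW_k,b_k)$ of size $N-k$, where $W_k$ is a fresh LUE matrix with the same~$\alpha$. So it is enough to study $k=0$, provided all estimates are uniform in $A$ and $b$.

This already explains the order $\alpha/N$. For a unit vector $b$ we have $\Delta_{0,1}^{-1}=(b^*Mb)(b^*M^{-1}b)$. Moreover $b^*M^{-1}b\le v^{-1}b^*W^{-1}b$, which is close to $1/(v\alpha)$, although $\|M^{-1}\|$ may be of order $N/(v\alpha^2)$.

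To bring in $\kappa$ and $m$, we show in Section~\ref{s:res} that on a fixed vector the resolvent $(M+\eta)^{-1}$ acts like $(A+\omega(\eta))^{-1}$. The scalar $\omega(\eta)$ is at least about $\sqrt{s_0\eta}$, and this square root is the source of the acceleration. In Section~\ref{s:sharp} we pass to the limit and obtain the constants from an extremal problem for measures.

\subsection{A Markov property}\label{s:markov}

Braverman, Hazan, Simchowitz and Woodworth~\cite{BHSW} observed that a Wishart block remains after adaptive matrix--vector queries, and used this for complexity lower bounds. The next lemma carries their observation over to $A+vW$. For $A=0$ it is the bidiagonalization used in~\cite{PT}.

\begin{Lemma}\label{l:restart}
For each $0\le k<N$ there are random matrices $A_k\ge0$ and $W_k$ of size $N-k$, and a random vector $b_k\neq0$, such that the following hold almost surely with $M_k=A_k+vW_k$.
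\begin{enumerate}[$(1)$]\itemsep=0pt
\item $W_k$ is $\mathrm{LUE}(N-k,\alpha)$ and is independent of $(A_k,b_k)$.
\item The spectrum of $M_k$ lies in $[\lmin,\lmax]$.
\item For all $m\ge0$, the vectors $r_{k+m}(M,b)$ and $r_m(M_k,b_k)$ have the same $\ell^2$ norm. They also have the same weighted norm, taken with respect to $M$ and $M_k$ respectively.
\end{enumerate}
\end{Lemma}

\begin{proof}
It suffices to treat $k=1$, since the construction can be repeated conditionally on $(A_1,b_1)$. By unitary invariance we may assume $b=\|b\|e_1$. Multiply $X$ on the right by a unitary matrix, depending only on its first row, which turns that row into $(h_1,0,\dots,0)$ with $h_1>0$. Let $h=(h_1,h')$ be the first column of the result. Then
\[
W=hh^*+(0\oplus W_1),
\]
where $h_1$, $h'$ and $W_1$ are independent, $h_1^2$ is a sum of $N+\alpha$ independent standard exponential variables, $h'$ is standard normal in $\mathbb C^{N-1}$, and $W_1$ is $\mathrm{LUE}(N-1,\alpha)$.

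Let $(A_{11},a)$ be the first column of $A$, and write
\[
M=\begin{pmatrix}d&u^*\\u&M'\end{pmatrix},\qquad d=A_{11}+vh_1^2,\qquad u=a+vh_1h'.
\]
Put $M_1=M'-uu^*/d$ and $b_1=-\|b\|u/d$. The vector $b_1$ is almost surely nonzero. We have $M_1=A_1+vW_1$, where $A_1\ge0$ is the Schur complement of the first entry in $A+vhh^*$. Since $A_1$ and $b_1$ are functions of $h$, this proves~(1). The matrix $M_1^{-1}$ is the lower right block of $M^{-1}$, which proves~(2).

For (3), note that
\[
\mathcal K_{m+1}(M,b)=\mathbb Ce_1\oplus\mathcal K_m(M',u)=\mathbb Ce_1\oplus\mathcal K_m(M_1,b_1).
\]
Write $x_{m+1}=(\xi,x')$ accordingly. The first entry of $r_{m+1}$ vanishes, so $\xi=(\|b\|-u^*x')/d$ and $r_{m+1}=(0,b_1-M_1x')$. The vector $b_1-M_1x'$ is orthogonal to $\mathcal K_m(M_1,b_1)$ and therefore equals $r_m(M_1,b_1)$. The weighted norms agree because $M_1^{-1}$ is a block of~$M^{-1}$.
\end{proof}

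Since $\|a\|^2\le\|A\|A_{11}$ and $d\ge2h_1\sqrt{vA_{11}}$, the proof also shows that
\begin{equation}\label{e:ratio}
\frac{\|r_1\|}{\|r_0\|}=\frac{\|a+vh_1h'\|}{A_{11}+vh_1^2}\le\frac{\sqrt{\|A\|/v}}{2h_1}+\frac{\|h'\|}{h_1}.
\end{equation}

\subsection{Reduction to the resolvent}

For a compactly supported probability measure $\mu$ on $[0,\infty)$ define
\[
Q_m(\mu)=\sup\Big\{\int\frac{1-p(x)^2}{x}\,\D\mu(x)\colon\ p\in\mathbb R[x],\ \deg p\le m,\ p(0)=1\Big\}.
\]
If $\mu$ is the spectral measure of $M$ at $b/\|b\|$, the minimizing property of the algorithm gives
\begin{equation}\label{e:DeltaQ}
\Delta_{0,m}=Q_m(\mu)\Big/\int x^{-1}\,\D\mu(x).
\end{equation}
With $p=1-xg$ the integrand becomes $2g-xg^2$. Thus $Q_m(\mu)$ depends only on the moments of $\mu$ up to order $2m-1$. It is lower semicontinuous in these moments. It is continuous at measures of infinite support, where the form $\int xg^2\D\mu$ is positive definite. Also $Q_m(\mu)\ge Q_1(\mu)=1/\int x\,\D\mu$.

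\begin{Lemma}\label{l:poly}
If $\mu$ is supported in $[0,L]$, then $Q_m(\mu)\ge\int(x+L/m^2)^{-1}\,\D\mu(x)$.
\end{Lemma}

\begin{proof}
We use a classical Chebyshev construction. Let $\phi_0=\pi/(4m+2)$ and $\eta=L\tan^2\phi_0\le L/m^2$. Substitute $x+\eta=(L+\eta)\sin^2\phi$, so that $x=0$ corresponds to $\phi=\phi_0$. Then
\[
p(x)=\sin\phi_0\,\frac{\sin((2m+1)\phi)}{\sin\phi}
\]
is a polynomial of degree $m$ with $p(0)=1$, and $p(x)^2\le\eta/(x+\eta)$ on $[0,L]$. Hence $(1-p^2)/x\ge1/(x+\eta)$ there.
\end{proof}

\section{The resolvent of a deformed Laguerre matrix}\label{s:res}

In this section $1\le n\le N$, and $B\ge0$ is a deterministic $n\times n$ matrix with eigenvalues $\theta_1\le\dots\le\theta_n$. We let $q$ be a deterministic unit vector and let $W$ be $\mathrm{LUE}(n,\alpha)$. For $\eta\ge0$ put
\[
G(\eta)=(B+vW+\eta)^{-1},\qquad \omega(\eta)=\eta+v\alpha+v\tr\big[(B+\eta)G(\eta)\big],\qquad\omega_0=\omega(0).
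\]

\subsection{Approximate subordination}

The following lemma is a finite-dimensional form of the Marchenko--Pastur equation~\cite{MP}, or of subordination in free probability~\cite{Biane}. Related estimates are the anisotropic local laws of~\cite{KY} and the multiplicative bounds for ridge regression in~\cite{CM}. We need a small relative error down to $\eta=0$ with no assumption on $B$, and we give a direct proof.

\begin{Lemma}\label{l:sub}
With overwhelming probability,
\begin{equation}\label{e:sub}
q^*G(\eta)q=(1+O(\delta))\,q^*(B+\omega(\eta))^{-1}q\qquad\text{for all }\eta\ge0,
\end{equation}
with an absolute implied constant.
\end{Lemma}

\begin{proof}
We may take $B$ diagonal. Write $vW=YY^*$, where $Y$ is $n\times(n+\alpha)$ with iid complex normal entries of variance $v$. Then
\begin{equation}\label{e:omegaR}
\omega(\eta)=\eta+v\tr\big(1-Y^*G(\eta)Y\big),
\end{equation}
so $\omega$ is increasing. In the first two steps $\eta$ is fixed. Replacing $B$ by $B+\eta$, we assume there that $\eta=0$.

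\emph{Step 1: matrix entries.} Let $I$ be a set of at most two indices. Let $Y_I$ consist of the rows of $Y$ in $I$ and $Z$ of the other rows. Let $B'$ be $B$ with the rows and columns in $I$ removed, and put
\[
R_I=1-Z^*(B'+ZZ^*)^{-1}Z.
\]
If $B>0$, then $R_I=(1+Z^*(B')^{-1}Z)^{-1}$. Hence $0\le R_\varnothing\le R_I\le1$, and $R_I-R_\varnothing$ has rank at most two. These facts extend to $B\ge0$ by continuity. By~\eqref{e:omegaR},
\[
v\alpha\le\omega_0\le v\tr R_I\le\omega_0+2v .
\]
The Schur complement formula gives $(G_{II})^{-1}=B_{II}+Y_IR_IY_I^*$, and $Y_I$ is independent of~$R_I$. Since $0\le R_I\le1$ and $\tr R_I\ge\alpha$, Bernstein's inequality~\cite{Vershynin} shows that
\[
\|Y_IR_IY_I^*-v\tr R_I\|\le\delta^2\,v\tr R_I
\]
except with probability $Ce^{-c\delta^4\alpha}=Ce^{-c/\delta^2}$. Thus $G_{II}$ lies between $(1\pm C\delta^2)(B_{II}+\omega_0)^{-1}$. By a union bound over $I$, with overwhelming probability all entries of
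\[
E=(B+\omega_0)^{1/2}G(0)(B+\omega_0)^{1/2}-1
\]
have modulus at most $C\delta^2$.

\emph{Step 2: a general vector.} Let $z$ be the unit vector in the direction of $(B+\omega_0)^{-1/2}q$. We must show that $z^*Ez=O(\delta)$. Let $D$ be an independent diagonal matrix of iid random signs. Replacing $Y$ by $DY$ preserves its law, leaves $\omega_0$ and $z$ unchanged, and replaces $E$ by $DED$. So $z^*Ez$ has the same law as $\sum_{i,l}D_{ii}D_{ll}\,\bar z_iE_{il}z_l$.

On the event of Step~1, the matrix $(\bar z_iE_{il}z_l)$ has trace and Hilbert--Schmidt norm $O(\delta^2)$. By the Hanson--Wright inequality~\cite{Vershynin}, applied conditionally on $Y$, the sum is $O(\delta)$ except with probability $2e^{-c/\delta}$.

\emph{Step 3: uniformity in $\eta$.} By a union bound, \eqref{e:sub} holds at all multiples of $v/N^2$ in $[0,vN^4]$. Step~1 at $\eta=0$ gives $\|G(0)\|\le\tr G(0)\le2n/(v\alpha)\le N/v$. Hence the left side of~\eqref{e:sub} changes by a factor at most $1+1/N$ between neighboring grid points. Both quadratic forms in~\eqref{e:sub} decrease in $\eta$, so the estimate holds on all of $[0,vN^4]$.

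Finally, $\|W\|\le\tr W\le N^3$ with overwhelming probability, and $0\le\omega(\eta)-\eta\le2vN$. For $\eta\ge vN^4$, both $B+vW+\eta$ and $B+\omega(\eta)$ therefore lie between $B+\eta$ and $(1+1/N)(B+\eta)$.
\end{proof}

\subsection{Bounds on the subordination function}

We call a sample of $(B,q,W)$ \emph{regular} if~\eqref{e:sub} holds for $q$ and for each vector of a fixed orthonormal eigenbasis of $B$. This has overwhelming probability. Define the decreasing function
\[
f(x)=v\alpha+v\sum_{i=1}^n\frac{\theta_i}{\theta_i+x},\qquad x>0 .
\]
For a regular sample we may insert~\eqref{e:sub} into the definition of $\omega=\omega(\eta)$. This gives
\begin{equation}\label{e:sce}
\omega=(1+O(\delta))\bigg[\eta+\frac{vn\eta}\omega+v\alpha+\Big(1-\frac\eta\omega\Big)v\sum_{i=1}^n\frac{\theta_i}{\theta_i+\omega}\bigg],
\end{equation}
where all terms are nonnegative. In particular $f(\omega_0)=(1+O(\delta))\omega_0$. The last two terms in the bracket add up to at most $f(\omega)\le f(\omega_0)$, so
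\begin{equation}\label{e:sandwich}
(1-C\delta)\Big(\eta+\frac{vn\eta}\omega\Big)\le\omega\le(1+C\delta)\Big(\eta+\frac{vn\eta}\omega+\omega_0\Big).
\end{equation}
The left inequality gives a lower bound on $\omega$, which we substitute into the right one. We obtain
\begin{equation}\label{e:sqrt}
(1-C\delta)\sqrt{vn\eta}\le\omega(\eta)\le(1+C\delta)\big(\omega_0+\eta+\sqrt{vn\eta}\big).
\end{equation}

\begin{Lemma}\label{l:harnack}
Consider a regular sample and a number $0<\lambda\le\lmin(B+vW)$. For all $\eta\ge0$,
\[
q^*G(0)q\le\frac{2+C\delta}{\sqrt{vn\lambda}},\qquad
\frac{q^*G(0)q}{q^*G(\eta)q}\le(1+C\delta)\Big(1+2\sqrt{\frac\eta\lambda}+\frac{2\eta}{\sqrt{vn\lambda}}\Big).
\]
\end{Lemma}

\begin{proof}
We have $G(0)\le2G(\lambda)$. Evaluate this on the eigenvector of $B$ belonging to $\theta_1$. By~\eqref{e:sub} and~\eqref{e:sqrt},
\[
\theta_1+\omega_0\ge\big(\tfrac12-C\delta\big)\big(\theta_1+\omega(\lambda)\big)\ge\big(\tfrac12-C\delta\big)\sqrt{vn\lambda}.
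\]
Together with~\eqref{e:sub} this gives the first inequality. The second follows in the same way from
\[
B+\omega(\eta)\le(1+C\delta)\Big(1+\frac{\eta+\sqrt{vn\eta}}{\theta_1+\omega_0}\Big)(B+\omega_0),
\]
which is a consequence of~\eqref{e:sqrt}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:every}]
For each $k$, apply Lemma~\ref{l:sub} conditionally on $(A_k,b_k)$. With overwhelming probability all $N$ triples $(A_k,b_k/\|b_k\|,W_k)$ are regular. Here $vn=s_k$, and by Lemma~\ref{l:restart}(2) we may take $\lambda=\lmin$ in Lemma~\ref{l:harnack}.

(1) \textbf{Progress in the weighted norm:} By Lemma~\ref{l:restart}(3), equation~\eqref{e:DeltaQ} and Lemma~\ref{l:poly},
\[
\Delta_{k,m}\ge\frac{q^*G(\lmax/m^2)q}{q^*G(0)q}\ge(1-C\delta)\Big(1+\frac{2\sqrt\kappa}m+\frac{2\ell_k\sqrt\kappa}{m^2}\Big)^{-1}.
\]

(2) \textbf{Growth in the $\ell^2$ norm:} Apply~\eqref{e:ratio} to $(M_k,b_k)$. We have $\|A_k\|\le\lmax$. With overwhelming probability, $h_1^2\ge(1-\delta)(n+\alpha)$ and $\|h'\|^2\le(1+\delta)(n+\alpha)$ at every step. The bound follows.

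(3) \textbf{The error in terms of the residual:} This is the first inequality of Lemma~\ref{l:harnack}.
\end{proof}

\section{The sharp constants}\label{s:sharp}

From now on $0<\sigma\le1$ is fixed and $\alpha=o(N)$. Thus $s\le1/4$ and $vN\to s$. We set
\[
\Lambda=\frac1{1-s}.
\]
Sequences indexed by $N$ may be defined only along a subsequence.

\subsection{Limits of ill-conditioned problems}

For $t\ge0$ let $J_t$ be the semi-infinite Jacobi matrix with diagonal $t,2t,2t,\dots$ and off-diagonal entries~$t$. For $\theta\ge0$ let $\mu_{t,\theta}$ be the spectral measure of $J_t+\theta e_1e_1^*$ at $e_1$. When $t>0$, the measure $\mu_{t,0}$ is the Marchenko--Pastur law, with density $(2\pi t)^{-1}\sqrt{(4t-x)/x}$ on $[0,4t]$. By the formula for a rank-one perturbation,
\begin{equation}\label{e:psi}
\int\frac{\D\mu_{t,\theta}(x)}{x+\eta}=\frac1{\theta+\psi_t(\eta)},\qquad\psi_t(\eta)=\frac{\eta+\sqrt{\eta^2+4t\eta}}2,\qquad\eta>0 .
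\end{equation}
Here $\psi_t(\eta)$ is the positive solution of $\psi=\eta+t\eta/\psi$.

The $i$th moment of $\mu_{t,\theta}$ is a polynomial of degree $i$ in $\theta$, and the mean is $t+\theta$. If $\theta>2t$, then $\mu_{t,\theta}$ has an atom at $\theta^2/(\theta-t)$, with eigenvector $\big((t/(\theta-t))^i\big)_{i\ge0}$. This is the usual outlier of a finite-rank perturbation~\cite{BGN}. For $t=s$ and $\theta=1$ it lies at~$\Lambda$. For a compactly supported probability measure $\varrho$ on $[0,\infty)$ we write
\[
\mu_{t,\varrho}=\int\mu_{t,\theta}\,\D\varrho(\theta).
\]

\begin{Lemma}\label{l:limit}
Consider a sequence of regular samples $(B,q,W)$ with $N\to\infty$ and $\|B+vW\|$ bounded. Suppose that $vn\to t$, that $\omega_0\to0$, and that the spectral measures $\varrho_N$ of $B$ at $q$ converge weakly to~$\varrho$. Then:
\begin{enumerate}[$(1)$]\itemsep=0pt
\item the spectral measures of $B+vW$ at $q$ converge weakly to $\mu_{t,\varrho}$;
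\item $\limsup\,\omega_0\,q^*G(0)q\le\varrho(\{0\})$;
\item if $t>0$, then $\limsup\,vn\,\lmin(B+vW)/\omega_0^2\le1$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For fixed $\eta>0$, \eqref{e:sandwich} shows that $\omega(\eta)\to\psi_t(\eta)$. By~\eqref{e:sub} and~\eqref{e:psi} the Stieltjes transforms converge, and~(1) follows. For (2), observe that for each $\epsilon>0$
\[
\omega_0\,q^*G(0)q=(1+o(1))\int\frac{\omega_0}{\theta+\omega_0}\,\D\varrho_N(\theta)\le\varrho_N([0,\epsilon])+o(1).
\]

For (3), suppose that $vn\lmin(B+vW)/\omega_0^2\ge x_*>1$ along a subsequence. Define
\[
g_N(x)=\frac{\omega_0}n\tr G\Big(\frac{x\omega_0^2}{vn}\Big)\quad(\operatorname{Re}x>-x_*),\qquad
\chi_N(z)=\frac{z\,f(\omega_0z)}{\omega_0}\quad(\operatorname{Re}z>0).
\]
These functions are analytic. On the real parts of their domains, $g_N$ decreases and $\chi_N$ increases. We have $\chi_N(1)\to1$, and termwise estimates give
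\begin{equation}\label{e:normal}
|g_N(x)|\le\frac{g_N(0)}{\min\{1,1+\operatorname{Re}x/x_*\}},\qquad|\chi_N(z)|\le\frac{|z|\,\chi_N(1)}{\min\{1,\operatorname{Re}z\}}.
\end{equation}

Fix $x\ge0$, and put $\eta=x\omega_0^2/(vn)$ and $U_N=\omega(\eta)/\omega_0$. Then $\eta/\omega_0\to0$, and $1\le U_N\le1+\sqrt x+o(1)$ by~\eqref{e:sqrt}. Since $f(\omega_0)/(vn)\to0$,
\[
\frac1n\tr G(\eta)=\frac{1+o(1)}{\omega(\eta)}\Big(1-\frac1n\sum_i\frac{\theta_i}{\theta_i+\omega(\eta)}\Big)=\frac{1+o(1)}{\omega(\eta)}.
\]
Thus $g_N(x)U_N\to1$, and in particular $g_N(0)\to1$. Multiplying~\eqref{e:sce} by $\omega/\omega_0^2$ gives
\[
U_N^2=x+\chi_N(U_N)+o(1).
\]

By~\eqref{e:normal} and Montel's theorem, we may assume that $g_N\to g$ and $\chi_N\to\chi$ locally uniformly. Then $g>0$ on $[0,\infty)$, $g\ge1$ on $(-x_*,0]$, and
\[
g(x)^{-2}=x+\chi\big(1/g(x)\big)
\]
for $x\ge0$. Both sides are real analytic on $(-x_*,\infty)$, so the identity also holds at $x=-1$. There the left side is positive, while the right side is at most $-1+\chi(1)=0$. This is a contradiction.
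\end{proof}

The matrix $M$ can be ill-conditioned only if $A$ is close to a matrix of small rank. This restricts its largest eigenvalue.

\begin{Lemma}\label{l:top}
For $0\le A\le1$ there are events $\mathcal E_N(A)$, of probability $1-o(1)$ uniformly in $A$, on which $\lmax\le3$ and which have the following property. Along any sequence of matrices $A$ and samples in $\mathcal E_N(A)$ with $N\to\infty$ and $\lmin\to0$, we have $\limsup\lmax\le\Lambda$.
\end{Lemma}

\begin{proof}
We use three standard facts~\cite{BS}. The empirical spectral measure of $vW$ tends to $\mu_{s,0}$. Its norm tends to $4s\le1$. Finally, for fixed $\rho>0$, a Gaussian matrix with at most $(1-\rho)N$ rows and at least $N$ columns has least singular value at least $c_\rho\sqrt N$ with probability $1-o(1)$. The second fact gives $\lmax\le3$.

It suffices to show that for each $\epsilon>0$ there is $c_\epsilon>0$ such that, with probability $1-o(1)$ uniformly in $A$, either $\lmin\ge c_\epsilon$ or $\lmax\le\Lambda+2\epsilon$. One then intersects these events over $\epsilon=1/i$, $i\le i_N$, with $i_N\to\infty$ slowly.

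Let $P$ be the spectral projection of $A$ for $(\epsilon,\infty)$, and let $r$ be its rank. Then $\epsilon P\le A\le P+\epsilon$. Put $S=(\Lambda+\epsilon-vW)^{-1}$. Since $\Lambda$ is an eigenvalue of $J_s+e_1e_1^*$, we have $\int(\Lambda-x)^{-1}\D\mu_{s,0}=1$. Hence there is $\zeta>0$ such that $0<S\le1/\epsilon$ and $N^{-1}\tr S\le1-2\zeta$ with probability $1-o(1)$.

Condition on such eigenvalues. The eigenvectors of $W$ are Haar distributed. By concentration on the sphere, a fixed unit vector $x$ satisfies $|x^*Sx-N^{-1}\tr S|\le\zeta/2$ except with probability $2e^{-c'N}$, where $c'=c'(\epsilon,\sigma)>0$. The unit sphere in the range of $P$ has a $1/4$-net with at most $9^{2r}$ points. So if $r\le\rho N$ with $\rho=\rho(\epsilon,\sigma)$ small, then $\|PSP\|\le1-\zeta$ with probability $1-o(1)$. This implies $P\le S^{-1}$, and hence $M\le\Lambda+2\epsilon$.

If $r>\rho N$, the third fact gives $\sqrt v\|X^*x\|\ge c''\|x\|$ for all $x\in\ker P$, with $c''=c''(\epsilon,\sigma)>0$. For any unit vector $x$ we then have
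\[
(x^*Mx)^{1/2}\ge\max\big\{\sqrt\epsilon\,\|Px\|,\ c''\|(1-P)x\|-2\|Px\|\big\}.
\]
The right side is bounded below by a positive constant depending only on $\epsilon$ and $\sigma$.
\end{proof}

\subsection{An extremal problem}

By~\eqref{e:DeltaQ} and the last two lemmas, it remains to minimize $Q_m(\mu_{t,\varrho})/\varrho(\{0\})$.

\begin{Lemma}\label{l:lower}
If $0\le t\le s$ and $\mu_{t,\varrho}$ is supported in $[0,\Lambda]$, then $sQ_m(\mu_{t,\varrho})\ge F_m^-\,\varrho(\{0\})$.
\end{Lemma}

\begin{proof}
Write $\varrho_0=\varrho(\{0\})$, and first let $m=1$. Let $L$ be the larger root of $L^2=\Lambda(L-t)$. It decreases from $\Lambda$ to $1$ as $t$ increases from $0$ to $s$. For $\theta>L$ the measure $\mu_{t,\theta}$ has an atom beyond $\Lambda$, so $\varrho$ is supported in $[0,L]$. Therefore
\[
\frac{\varrho_0}{Q_1(\mu_{t,\varrho})}\le\varrho_0\big(t+(1-\varrho_0)L\big)\le\frac{(t+L)^2}{4L}=\frac L4\Big(2-\frac L\Lambda\Big)^2 .
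\]
The last expression decreases on $[2\Lambda/3,\Lambda]$, and this interval contains $[1,\Lambda]$. It is thus at most its value $(1+s)^2/4$ at $L=1$.

For $m\ge2$ take $p(x)=T_m(1-2x/\Lambda)$. With $x=\Lambda\sin^2\phi$,
\[
\Phi(x):=\frac{1-p(x)^2}x=\frac{\sin^22m\phi}{\Lambda\sin^2\phi}=\frac1\Lambda\sum_{i,l=1}^{2m}\cos\big(2(i-l)\phi\big).
\]
On $[0,\Lambda]$ we have $0\le\Phi\le1/x$. If $\mu^*$ is the arcsine law on $[0,\Lambda]$, then
\begin{equation}\label{e:fejer}
\int\Phi\,\D\mu^*=2m/\Lambda .
\end{equation}
Since $\mu_{t,\varrho}\ge\varrho_0\mu_{t,0}$, we get $Q_m(\mu_{t,\varrho})\ge\varrho_0\int\Phi\,\D\mu_{t,0}$. Let $y_t=2m\sqrt{t/\Lambda}\le y$. As $4m^2s/\Lambda=y^2$, it is enough to prove
\begin{equation}\label{e:claim}
\int\Phi\,\D\mu_{t,0}\ge\frac{4m^2}{\Lambda(1+y_t)}.
\end{equation}

Suppose $y_t\le1$. The inequality $\cos2i\phi\ge1-2i^2\sin^2\phi$, valid for integers $i$, gives
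\[
\Phi(x)\ge\frac{4m^2}\Lambda\Big(1-\frac{4m^2x}{3\Lambda}\Big).
\]
Since $\mu_{t,0}$ has mean $t$ and $1-y_t^2/3\ge1/(1+y_t)$, we obtain~\eqref{e:claim}.

Suppose $y_t\ge1$. Comparing both densities with $\pi^{-1}\sqrt{t/x}$ shows that $\sqrt{t\Lambda}\,\mu^*-t\mu_{t,0}$ is a positive measure. We integrate $\Phi\le1/x$ against it and use~\eqref{e:fejer} and monotone convergence:
\[
y_t-t\int\Phi\,\D\mu_{t,0}\le\lim_{\eta\downarrow0}\bigg(\sqrt{\frac{t\Lambda}{\eta(\eta+\Lambda)}}-\frac t{\psi_t(\eta)}\bigg)=\frac12 .
\]
The limit follows from $t/\psi_t(\eta)=\sqrt{t/\eta+1/4}-1/2$. Finally $y_t-\frac12\ge y_t^2/(1+y_t)$, which gives~\eqref{e:claim}.
\end{proof}

For the opposite bound we choose $\varrho$ so that, for $m$ steps, the algorithm cannot distinguish the perturbed problem from the arcsine law.

\begin{Lemma}\label{l:upper}
There is a probability measure $\varrho$ on $[0,1]$ consisting of $m+1$ atoms, one of them at $0$, such that $sQ_m(\mu_{s,\varrho})\le F_m^+\,\varrho(\{0\})$.
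\end{Lemma}

\begin{proof}
For $m=1$ put mass $(1+s)/2$ at $0$ and mass $(1-s)/2$ at $1$. Then $Q_1(\mu_{s,\varrho})=2/(1+s)$, and equality holds.

Let $m\ge2$ and $u=\sqrt{s/(1-s)}$. If $\psi=\psi_s(\eta)$, then $\eta=\psi^2/(\psi+s)$, and
\[
\int\frac{\D\mu^*(x)}{x+\eta}=\frac1{\sqrt{\eta(\eta+\Lambda)}}=\frac{\psi+s}{\psi\sqrt{(\psi+1)(\psi+u^2)}}=\int\frac{\D\varrho^*(\theta)}{\theta+\psi}.
\]
Here, by Stieltjes inversion, $\varrho^*$ is the probability measure with an atom of mass $u(1-s)=\sqrt{s(1-s)}$ at $0$ and with density
\[
\frac{\theta-s}{\pi\theta\sqrt{(1-\theta)(\theta-u^2)}}\qquad\text{on }(u^2,1).
\]
The density is positive because $u^2>s$. By~\eqref{e:psi}, $\mu_{s,\varrho^*}=\mu^*$.

Let $\varrho$ be the Gauss--Lobatto rule for $\varrho^*$ on $[0,1]$. It has nodes at $0$, at $1$ and at $m-1$ interior points, its weights are positive, and it is exact up to degree $2m-1$~\cite{Gautschi}. Then $\mu_{s,\varrho}$ and $\mu^*$ have the same moments up to order $2m-1$. The polynomial $T_m(1-2x/\Lambda)$ is orthogonal in $L^2(\mu^*)$ to all polynomials of lower degree, so it attains the supremum defining $Q_m(\mu^*)$. By~\eqref{e:fejer},
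\[
sQ_m(\mu_{s,\varrho})=2ms(1-s).
\]
It remains to show that $\varrho(\{0\})\ge\max\big\{\sqrt{s(1-s)},\,1/(2m)\big\}$.

Let $R$ be the polynomial of degree $m-1$ that vanishes at the interior nodes and has $R(0)=1$. Exactness of the rule for $(1-\theta)R^2$, together with $\theta-s\ge\theta-u^2$, gives
\[
\varrho(\{0\})\ge u(1-s)+\int_{u^2}^1R(\theta)^2\,\frac{\sqrt{(1-\theta)(\theta-u^2)}}{\pi\theta}\,\D\theta .
\]
This proves the first bound.

The weight in the integral is $(1-u)^2/2$ times the Marchenko--Pastur law on $[u^2,1]$. The Jacobi matrix of this law is $KK^T$, where $K$ is lower bidiagonal with diagonal entries $(1+u)/2$ and subdiagonal entries $(1-u)/2$. Its orthonormal polynomials therefore satisfy $|P_i(0)|=e^{2\beta i}$, where $\tanh\beta=u$. Expanding $R$ in these polynomials and using $R(0)=1$ and the Cauchy--Schwarz inequality, we find
\[
\varrho(\{0\})\ge u(1-s)+\frac{(1-u)^2}2\Big(\sum_{i=0}^{m-1}e^{4\beta i}\Big)^{-1}=u\coth(2m\beta)-us .
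\]
The function $x\mapsto u\coth(x\beta)-1/x$ is increasing, because $\sinh^2(x\beta)\ge x^2\beta^2\ge x^2u\beta$. At $x=2$ it equals $u^2/2$, which is at least $us$ since $4s(1-s)\le1$. Taking $x=2m$ gives $\varrho(\{0\})\ge1/(2m)$.
\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorems~\ref{t:worst} and~\ref{t:kant}]
Call a sample \emph{good} if it lies in $\mathcal E_N(A)$ and all the triples $(A_k,b_k/\|b_k\|,W_k)$ are regular. This has probability $1-o(1)$, uniformly in $0\le A\le1$ and $b$.

\textbf{Lower bounds on the progress.} Consider any sequence of inputs, good samples and indices $k<N$ with $N\to\infty$ and $\Delta_{k,m}\to0$. Let $q$, $G$ and $\omega_0$ refer to the $k$th triple. We claim that
\begin{equation}\label{e:key}
\liminf\,s\,\Delta_{k,m}/\omega_0\ge F_m^- .
\end{equation}
By Lemma~\ref{l:restart} and~\eqref{e:DeltaQ}, $\Delta_{k,m}\ge1/(3\,q^*G(0)q)$, so $q^*G(0)q\to\infty$. Hence $\lmin\to0$, and $\omega_0\to0$ by~\eqref{e:sub}.

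Pass to a subsequence which realizes the lower limit in~\eqref{e:key}, and along which $s_k\to t\in[0,s]$ and the spectral measures of $A_k$ at $q$ converge to some $\varrho$. By Lemma~\ref{l:limit}(1), the spectral measures $\mu_N$ of $M_k$ at $q$ converge to $\mu_{t,\varrho}$. This limit is supported in $[0,\Lambda]$ by Lemmas~\ref{l:restart}(2) and~\ref{l:top}. Lemmas~\ref{l:limit}(2) and~\ref{l:lower} now give
\[
\liminf\frac{s\,\Delta_{k,m}}{\omega_0}=\liminf\frac{s\,Q_m(\mu_N)}{\omega_0\,q^*G(0)q}\ge\frac{s\,Q_m(\mu_{t,\varrho})}{\varrho(\{0\})}\ge F_m^- .
\]
If $\varrho(\{0\})=0$ the lower limit is infinite, since $Q_m(\mu_N)\ge1/3$. This proves~\eqref{e:key}.

We always have $\omega_0\ge v\alpha=(s+o(1))\alpha/N$. So for each $\epsilon>0$ and all large $N$, every good sample satisfies $\Delta_{k,m}\ge(F_m^--\epsilon)\alpha/N$ for all $k<N$. Indeed, a sequence of counterexamples would have $\Delta_{k,m}\to0$ and would violate~\eqref{e:key}. On the remaining samples $\Delta_{k,m}\ge0$. Taking the expectation of $1-(1-\Delta_{k,m})^{j/2}$ gives the right inequality in Theorem~\ref{t:worst}.

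If Theorem~\ref{t:kant}(1) failed for every $\lambda_0$, there would be a sequence of good samples with $N\to\infty$, $\lmin\to0$ and $k\le N/2$ that violates the stated inequality. Again $\Delta_{k,m}\to0$. Now $t>0$ along any convergent subsequence, so Lemmas~\ref{l:limit}(3) and~\ref{l:restart}(2) give $\omega_0\ge(1-o(1))\sqrt{s_k\lmin}$. This contradicts~\eqref{e:key}.

\textbf{The slow inputs.} Let $\varrho$ be the measure of Lemma~\ref{l:upper}, with mass $\varrho_0$ at $0$ and masses $\varrho_1,\dots,\varrho_m$ at $\vartheta_1,\dots,\vartheta_m>0$. Let $\lambda=0$ for Theorem~\ref{t:worst} and $\lambda=\lambda_N$ for Theorem~\ref{t:kant}(2). Put
\[
A=\diag(\vartheta_1,\dots,\vartheta_m,\lambda,\dots,\lambda),\qquad b=\big(\sqrt{\varrho_1},\dots,\sqrt{\varrho_m},\sqrt{\varrho_0},0,\dots,0\big)^T .
\]
Outside an event of probability $o(\alpha/N)$, the triple $(A,b,W)$ is regular and $\|vW\|\le2$. For such samples, \eqref{e:sce} at $\eta=0$ reads
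\[
\omega_0=(1+o(1))\Big(\frac{s\alpha}N+\frac{s\lambda}{\lambda+\omega_0}\Big).
\]
If $\lambda=0$, then $\omega_0\sim s\alpha/N$. If $\lambda=\lambda_N$, the equation first gives $\omega_0\ge(1-o(1))\sqrt{s\lambda}$. This is much larger than both $\lambda$ and $\alpha/N$, and it follows that $\omega_0\sim\sqrt{s\lambda}$.

In both cases $\omega_0\to0$ and $\lambda/\omega_0\to0$, so $\omega_0\,b^*M^{-1}b\to\varrho_0$ by~\eqref{e:sub}. The spectral measure of $M$ at $b$ tends to $\mu_{s,\varrho}$, which has infinite support. By~\eqref{e:DeltaQ} and Lemma~\ref{l:upper},
\[
\Delta_{0,m}=(1+o(1))\,\frac{\omega_0\,Q_m(\mu_{s,\varrho})}{\varrho_0}\le\big(F_m^++o(1)\big)\frac{\omega_0}s .
\]
The error terms are uniform over these samples, since the argument applies to every sequence of them. For $\lambda=0$ this gives the left inequality in Theorem~\ref{t:worst}. For $\lambda=\lambda_N$ we have $\lmin\ge\lambda_N$ for large $N$, while Lemma~\ref{l:limit}(3) gives $\lmin\le(1+o(1))\omega_0^2/s=(1+o(1))\lambda_N$. This proves Theorem~\ref{t:kant}(2).
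\end{proof}

\begin{thebibliography}{99}\itemsep=0pt\small

\bibitem{BS} Bai Z., Silverstein J.W., Spectral analysis of large dimensional random matrices, 2nd ed., Springer, New York, 2010.

\bibitem{BGN} Benaych-Georges F., Nadakuditi R.R., The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices, \emph{Adv. Math.} \textbf{227} (2011), 494--521.

\bibitem{Biane} Biane P., Processes with free increments, \emph{Math. Z.} \textbf{227} (1998), 143--174.

\bibitem{BHSW} Braverman M., Hazan E., Simchowitz M., Woodworth B., The gradient complexity of linear regression, Conference on Learning Theory, 2020, arXiv:1911.02212.

\bibitem{CM} Cheng C., Montanari A., Dimension free ridge regression, \emph{Ann. Statist.} \textbf{52} (2024).

\bibitem{CC} Cortild D., Cartis C., From worst-case to smoothed complexity in continuous optimization, arXiv:2611.14282.

\bibitem{DT} Deift P., Trogdon T., The conjugate gradient algorithm on well-conditioned Wishart matrices is almost deterministic, \emph{Quart. Appl. Math.} \textbf{79} (2021), arXiv:1901.09007.

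\bibitem{DMMM} Derezi\'nski M., Mahoney M.W., Meyer R.A., Musco C., From smoothed analysis to backward error: the power of adaptive perturbations, arXiv:2611.18545.

\bibitem{DingT} Ding X., Trogdon T., The conjugate gradient algorithm on a general class of spiked covariance matrices, \emph{Quart. Appl. Math.} \textbf{80} (2022), arXiv:2106.13902.

\bibitem{Gautschi} Gautschi W., Orthogonal polynomials: computation and approximation, Oxford University Press, 2004.

\bibitem{Greenbaum} Greenbaum A., Comparison of splittings used with the conjugate gradient algorithm, \emph{Numer. Math.} \textbf{33} (1979), 181--193.

\bibitem{HS} Hestenes M.R., Stiefel E., Methods of conjugate gradients for solving linear systems, \emph{J. Research Nat. Bur. Standards} \textbf{49} (1952), 409--436.

\bibitem{Kantorovich} Kantorovich L.V., Functional analysis and applied mathematics, \emph{Uspekhi Mat. Nauk} \textbf{3} (1948), no.~6, 89--185.

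\bibitem{KY} Knowles A., Yin J., Anisotropic local laws for random matrices, \emph{Probab. Theory Related Fields} \textbf{169} (2017), 257--352.

\bibitem{MP} Marchenko V.A., Pastur L.A., Distribution of eigenvalues for some sets of random matrices, \emph{Math. USSR Sb.} \textbf{1} (1967), 457--483.

\bibitem{MT} Menon G., Trogdon T., Smoothed analysis for the conjugate gradient algorithm, \emph{SIGMA} \textbf{12} (2016), 109, arXiv:1605.06438.

\bibitem{Meurant} Meurant G., On prescribing the convergence behavior of the conjugate gradient algorithm, \emph{Numer. Algorithms} \textbf{84} (2020), 1353--1380.

\bibitem{PT} Paquette E., Trogdon T., Universality for the conjugate gradient and MINRES algorithms on sample covariance matrices, \emph{Comm. Pure Appl. Math.} \textbf{76} (2023), arXiv:2007.00640.

\bibitem{SpielmanTeng} Spielman D.A., Teng S.-H., Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, \emph{J. ACM} \textbf{51} (2004), 385--463.

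\bibitem{ST} Strako\v s Z., Tich\'y P., On error estimation in the conjugate gradient method and why it works in finite precision computations, \emph{Electron. Trans. Numer. Anal.} \textbf{13} (2002), 56--80.

\bibitem{Vershynin} Vershynin R., High-dimensional probability, Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
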